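# AN INFORMATION INEQUALITY FOR ESTIMATING THE COVARIANCE OF A GAUSSIAN PROCESS

Claude

*Autonomous unpublished manuscript*

The covariance of a zero-mean Gaussian process is to be estimated from independent replicates, under Kullback–Leibler loss. The law of the process is assumed equivalent to a known Gaussian measure with a separable reproducing kernel Hilbert space. No known basis is assumed to diagonalize the covariance, and no uniform bounds are placed on its eigenvalues. It is shown that for any estimator of the law based on $n$ replicates, Gaussian or not, there is an estimator of the covariance based on $n+2$ replicates whose risk is nowhere larger. The number 2 cannot be lowered. The source of this result is a sharp, dimension-free inequality between Bayes risk and mutual information, proved by means of Yau's solution of the Calabi conjecture. It follows that for $n\ge2$ any $M$ candidate covariances can be combined with excess risk at most $(\log M)/n$. For models of finite Kullback–Leibler radius, polynomial minimax rates are characterized by entropy, with no further regularity condition. The estimators come from a minimax argument, and no efficient algorithm is claimed.

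*AMS 2020 subject classifications.* Primary 62M09, 62C20; secondary 60G15, 62B10, 32W20.

*Key words and phrases.* Complex Monge–Ampère equation, Gaussian dichotomy theorem, metric entropy, mutual information, oracle inequality, sieve.

## 1. Introduction.

Beder (1988) studied the estimation of the covariance $R$ of a zero-mean Gaussian process on an arbitrary set $T$, when the law is known only to be equivalent to a given Gaussian measure $P$. In infinite dimensions the likelihood is unbounded over the resulting parameter space $C$, and he turned to the method of sieves of Grenander (1981). His estimator is consistent under his assumption (C), which says that $R-R_P$ is diagonal in an orthonormal set chosen in advance. He left open how to do without (C), how to choose and order the orthonormal set, and what rates are attainable. He also observed that replicates appear to be unavoidable. Behind these problems is a single question: given an arbitrary set of covariances, how well can the true one be estimated from $n$ replicates?

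A neighboring question has a very general answer. Given any probability measures $Q_1,\dots,Q_M$, an average $\hat Q$ of Bayes predictive distributions satisfies

$$E\,D(Q\|\hat Q)\le \min_j D(Q\|Q_j)+\frac{\log M}{n}\tag{1.1}$$

for every true law $Q$, where $D$ is the Kullback–Leibler divergence [Yang and Barron (1999), Yang (2000), Catoni (2004)]. In our problem, however, $\hat Q$ is a mixture of Gaussian laws, and (1.1) says nothing about estimating a covariance. Such mixtures are known to improve on plug-in estimators [Aitchison (1975)].

For estimators that remain in the model, the general bounds are in Hellinger or Rényi divergence [Le Cam (1973), Birgé (1983), Barron and Cover (1991), Zhang (2006)]. They are converted to Kullback–Leibler bounds, and matched with Fano's lower bound, under conditions on likelihood ratios or their moments [Wong and Shen (1995), Haussler and Opper (1997), Yang and Barron (1999)]. For covariance matrices, bounds on the eigenvalues usually play this role; see, for example, the divergence losses in Cai and Zhou (2012). The difficulty is real. Among $M$ candidate covariances, maximum likelihood from two replicates can have risk of order $M$. From one replicate, even two candidates can force every estimator to have arbitrarily large maximum risk (Examples A.2 and A.3).

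We will show that, for zero-mean Gaussian laws in one equivalence class with a separable reproducing kernel Hilbert space, two replicates remove the difficulty. Every estimator of the law is dominated by an estimator of the covariance that uses two more replicates (Corollary 4.1). Inequality (1.1) holds for covariance estimation, with the same constants, for every $n\ge2$ (Corollary 4.2). This yields an estimator that is consistent throughout $C$ and competes with the best of countably many of Beder's sieves (Corollary 4.3).

Section 5 gives upper and lower bounds on the minimax risk of an arbitrary subset of $C$, in terms of the geometry of Kullback–Leibler balls. For subsets of finite radius these bounds determine polynomial rates exactly. They also determine the required number of replicates, up to constants, a parametric term and a logarithmic factor. The logarithmic factor cannot in general be removed.

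Everything follows from Theorem 3.1, which bounds the Bayes risk by the information carried by the last two replicates. For a Gaussian *mean*, the corresponding fact follows from the identities of Guo, Shamai and Verdú (2005) and George, Liang and Xu (2006). Jiao, Venkat and Weissman (2017) treat other infinitely divisible channels, including the gamma channel that arises for a single variance. These arguments let the sample size vary continuously. That device is unavailable here, since Wishart laws in two or more dimensions are not infinitely divisible [Lévy (1948)].

We will instead regard two real replicates as one complex observation and solve a complex Monge–Ampère equation. Combining Yau's theorem with the arithmetic–geometric mean inequality is a known technique in complex geometry [Demailly (1993)]. The real Monge–Ampère equation is used in a similar way by Serre (2018) for determinants of positive tensor fields, and by Fathi (2019) to construct Stein kernels. To our knowledge Theorem 3.1 and its statistical consequences are new.

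NOTATION AND DEFINITIONS. The replicates are $Y_1,Y_2,\dots$, and $Y^n=(Y_1,\dots,Y_n)$. The zero-mean Gaussian law with covariance $R$ is $Q_R$, its $n$th power is $Q_R^n$, and $E_R$ denotes expectation under it. Mutual information is written $I(\cdot\,;\cdot)$. Logarithms are natural unless a base is shown. The Hilbert–Schmidt and operator norms are $\|\cdot\|$ and $\|\cdot\|_{\rm op}$. A *finite prior* is a probability measure with finite support.

## 2. The model and the loss.

We make two assumptions.

(A$_1$) The process $\{X_t,\ t\in T\}$ is Gaussian with mean zero, and its law is equivalent to a known zero-mean Gaussian law $P$.

(A$_2$) The reproducing kernel Hilbert space $\mathscr H$ of the covariance $R_P$ is separable.

Remark 6.1 shows that (A$_2$) is necessary for consistent estimation.

Fix a complete orthonormal set $\{g_k\}$ in $\mathscr H$, and let $\{U_k\}$ be the corresponding random variables, which are independent and standard normal under $P$. By the Gaussian dichotomy theorem [Neveu (1968); Beder (1988), Section 2], the covariances allowed by (A$_1$) are the kernels

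$$R(s,t)=\sum_{j,k}R_{jk}\,g_j(s)g_k(t),$$

where $(R_{jk})$ is a positive invertible operator on $l^2$ that differs from the identity by a Hilbert–Schmidt operator. We identify $R$ with this operator and a trajectory with the sequence $(U_k)$. The basis serves only as notation.

The set $C$ of these operators is convex, and it is separable in the metric $\|R-S\|$. If $\dim\mathscr H=p<\infty$, then $C$ consists of all positive definite $p\times p$ matrices. An *estimator* is a measurable function of the replicates with values in $C$.

Put $\rho(b)=b-\log(1+b)$ for $b>-1$, and $\rho(b)=\infty$ otherwise. The loss in estimating $R$ by $S$ is

$$K(R,S)=D(Q_R\|Q_S)=\tfrac12\operatorname{tr}\rho\big(R^{1/2}S^{-1}R^{1/2}-I\big).\tag{2.1}$$

It has the following properties.

(i) $K$ is finite and continuous on $C\times C$. By Pinsker's inequality, convergence in $C$ therefore implies convergence of the laws in total variation. If $K_p$ is the divergence between the laws of the first $p$ coordinates, then $K_p\uparrow K$.

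(ii) Write $K(R,S)=L_R(B)$, where $B=S^{-1}-I$, and put $L_R(B)=\infty$ for symmetric matrices $B$ not of this form. Then $L_R$ is convex and lower semicontinuous under entrywise convergence, and

$$\|B\|\le c_R\,(1+L_R(B))\tag{2.2}$$

for a constant $c_R$. Indeed, (2.2) follows from $\rho(b)\ge\frac14\min(b^2,|b|)$. Moreover, $\operatorname{tr}\rho(A)$ is the supremum of $\sum_i\rho(\langle e_i,Ae_i\rangle)$ over finite orthonormal sets, so it is convex and weakly lower semicontinuous. Finally, entrywise convergence is weak convergence on Hilbert–Schmidt balls.

(iii) If $R$ has a finite prior with mean $\bar R$, then

$$EK(R,S)=EK(R,\bar R)+K(\bar R,S).$$

This is a direct calculation for $K_p$, and (i) gives it for $K$. Thus the Bayes estimator is the posterior mean. In finite dimensions,

$$EK(R,\bar R)=\tfrac12\big(\log\det\bar R-E\log\det R\big).\tag{2.3}$$

We will also use the chain rule, the data processing inequality and three other standard facts of information theory [see, e.g., Polyanskiy and Wu (2025)].

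(iv) For any prior and any Markov kernel $\Pi(\cdot\mid Y^n)$,

$$I(R;Y_{n+1},\dots,Y_{n+k}\mid Y^n)\le E\,D\big(Q_R^k\,\|\,\Pi(\cdot\mid Y^n)\big).$$

(v) If a discrete probability measure $\mu$ on $C$ gives mass at least $w$ to $\{S:K(R,S)\le\varepsilon\}$, then

$$D\Big(Q_R^n\,\Big\|\int Q_S^n\,\mu(dS)\Big)\le n\varepsilon+\log(1/w).$$

(vi) (Fano's inequality.) Suppose the prior gives mass at most $1/N$ to $\{R:K(R,S)\le\varepsilon\}$ for every $S\in C$. Then every estimator $\hat R$ based on $Y^n$ satisfies

$$\Pr\{K(R,\hat R)\le\varepsilon\}\,\log N\le I(R;Y^n)+\log2 .$$

## 3. The information inequality.

Let $R$ have a finite prior $\pi$ on $C$. Define the Bayes risk and the information in one further replicate by

$$G_n=G_n(\pi)=E\,K\big(R,E[R\mid Y^n]\big),\qquad I_n=I(R;Y_{n+1}\mid Y^n).$$

Since $I_n=I(R;Y_1)-I(Y^n;Y_{n+1})$, the sequence $I_n$ is nonincreasing.

**THEOREM 3.1.** *For every finite prior on $C$ and every $n\ge0$,*

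$$G_{n+2}\le\tfrac12(I_n+I_{n+1})\le I_n\le G_n.\tag{3.1}$$

*Consequently, for every $k\ge2$,*

$$G_{n+k}\le\frac1k\,I(R;Y_{n+1},\dots,Y_{n+k}\mid Y^n).\tag{3.2}$$

The substance is the first inequality of (3.1). In dimension one it is an equality for every finite prior (Example A.1). We will deduce it from a statement about complex Gaussian vectors. Let $W$ have density $\pi^{-q}e^{-|w|^2}$ on $\mathbb C^q$.

**LEMMA 3.1.** *Let $\Sigma$ be a random positive definite Hermitian $q\times q$ matrix, independent of $W$ and taking finitely many values. Put $Z=\Sigma^{1/2}W$ and $\tau=E[\Sigma\mid Z]$. Then*

$$E\log\det\tau-E\log\det\Sigma\le I(\Sigma;Z).\tag{3.3}$$

The proof uses the following result of Yau (1978).

**YAU'S THEOREM.** *Let $(\mathscr X,\omega)$ be a compact connected Kähler manifold of complex dimension $q$. Let $a$ be a smooth positive function on $\mathscr X$ with $\int a\,\omega^q=\int\omega^q$. Then there is a smooth real function $\varphi$ on $\mathscr X$ such that $\omega+i\partial\bar\partial\varphi$ is positive and $(\omega+i\partial\bar\partial\varphi)^q=a\,\omega^q$.*

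PROOF OF LEMMA 3.1. For a smooth real function $u$ on $\mathbb C^q$, let $H_u$ be the Hermitian matrix with entries $\partial^2u/\partial\bar z_j\,\partial z_k$. Let $f$ be the density of $Z$.

*Step 1: a matrix field with prescribed determinant.* Regard $\mathbb C^q$ as the complement of a hyperplane in complex projective space $\mathbb{CP}^q$. The Fubini–Study form is $\omega=i\partial\bar\partial u_0$, where $u_0(z)=\log(1+|z|^2)$. We have

$$\det H_{u_0}=(1+|z|^2)^{-q-1},\qquad\int_{\mathbb C^q}\det H_{u_0}=\pi^q/q!,$$

so that $f_0=q!\,\pi^{-q}\det H_{u_0}$ is a probability density.

Since $f$ is a finite mixture of Gaussian densities, $f/f_0$ and all its derivatives decrease faster than any power of $|z|$. It therefore extends smoothly, by zero, across the hyperplane at infinity. The function $a=\frac12(1+f/f_0)$ is thus smooth and positive on $\mathbb{CP}^q$, and $\int af_0=1$.

Let $\varphi$ be given by Yau's theorem, and put $u=u_0+\varphi$ and $H=H_u$ on $\mathbb C^q$. Then $H$ is positive definite, and

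$$\det H=a\det H_{u_0}\ge\frac{\pi^q}{2\,q!}\,f.\tag{3.4}$$

Because $\varphi$ is smooth on $\mathbb{CP}^q$, the difference $u-u_0$ is bounded, and so are the first and second derivatives of $u$.

*Step 2: a trace bound valid for every covariance.* Fix a positive definite Hermitian matrix $S$, put $Z_S=S^{1/2}W$, and define

$$\psi(s)=E\,u(e^{s/2}Z_S),\qquad s\in\mathbb R .$$

For each $v\in\mathbb C^q$ the function $\lambda\mapsto u(\lambda v)$ is subharmonic on $\mathbb C$, because $H$ is positive. Its mean over the circle $|\lambda|=e^{s/2}$ is therefore convex in $s$. The law of $Z_S$ is unchanged by multiplication by $e^{i\theta}$, so $\psi$ is convex. The growth of $u$ gives $\psi(s)\le s+O(1)$ as $s\to\infty$. Hence $\psi'(0)\le1$.

Gaussian integration by parts reads $E[(Z_S)_kF(Z_S)]=\sum_jS_{kj}\,E[(\partial F/\partial\bar z_j)(Z_S)]$. Taking $F=\partial u/\partial z_k$ and summing over $k$, we find

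$$E\operatorname{tr}\big(SH(Z_S)\big)=\operatorname{Re}\sum_kE\Big[(Z_S)_k\frac{\partial u}{\partial z_k}(Z_S)\Big]=\psi'(0)\le1.\tag{3.5}$$

*Step 3: the inequality with a remainder.* Apply (3.5) conditionally on $\Sigma$, and then condition on $Z$. This gives $E\operatorname{tr}(\tau H(Z))\le1$. A $q\times q$ matrix $A$ with positive eigenvalues satisfies $\log\det A\le\operatorname{tr}A-q$, and so

$$E\log\det\big(q\,\tau H(Z)\big)\le0 .$$

Inserting (3.4), we obtain

$$E\log\det\tau\le-E\log f(Z)-q\log(\pi q)+\log(2\,q!).$$

All these expectations are finite, since $\tau$ and $\tau^{-1}$ are bounded and $|\log f(z)|=O(1+|z|^2)$. The differential entropy of $Z$ is

$$-E\log f(Z)=I(\Sigma;Z)+q\log(\pi e)+E\log\det\Sigma .$$

Since $q!\le e\sqrt q\,(q/e)^q$, it follows that

$$E\log\det\tau-E\log\det\Sigma\le I(\Sigma;Z)+\log(2e\sqrt q).\tag{3.6}$$

*Step 4: removing the remainder.* Take $N$ independent copies $(\Sigma_i,Z_i)$ of $(\Sigma,Z)$. Apply (3.6) in dimension $Nq$ to the block diagonal matrix $\Sigma_1\oplus\dots\oplus\Sigma_N$. Its posterior mean is $\tau_1\oplus\dots\oplus\tau_N$, so both the left side and the mutual information are multiplied by $N$. The remainder becomes $\log(2e\sqrt{Nq})$. Dividing by $N$ and letting $N\to\infty$ gives (3.3). □

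PROOF OF THEOREM 3.1. Let $Z_p$ consist of the first $p$ coordinates of $(Y_1+iY_2)/\sqrt2$, and put $\tau_p=E[R\mid Z_p]$. The vector $Z_p$ is of the form considered in Lemma 3.1, with $\Sigma$ the leading $p\times p$ block of $R$. By that lemma and (2.3), applied to the posterior, we have for $l\le p$

$$2EK_l(R,\tau_p)\le2EK_p(R,\tau_p)\le I(R;Z_p)\le I(R;Y_1,Y_2).$$

If $\mathscr H$ is finite-dimensional, take $l=p=\dim\mathscr H$. Otherwise let $p\to\infty$. By martingale convergence of the finitely many posterior probabilities, $\tau_p\to E[R\mid Y_1,Y_2]$ almost surely. Apply Fatou's lemma, and then let $l\to\infty$. In either case

$$2G_2\le I(R;Y_1,Y_2).$$

Given $Y^n$, the posterior is again a finite prior. Applying the last inequality to it and taking expectations gives $2G_{n+2}\le I_n+I_{n+1}$. The second inequality of (3.1) is the monotonicity of $I_n$. The third is (iv), with $\Pi$ the Gaussian law whose covariance is $E[R\mid Y^n]$.

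Finally, $G_{n+k}$ is at most the average of $I_{n+k-2}$ and $I_{n+k-1}$. By monotonicity this is at most the average of $I_n,\dots,I_{n+k-1}$, which is the right side of (3.2). □

REMARK 3.1. The matrix field $H$ is itself an estimator of the inverse covariance. In dimension $p$, let $f$ be any finite mixture as in the lemma, and put

$$\hat R=\big(p\operatorname{Re}H(Z)\big)^{-1},\qquad Z=(Y_1+iY_2)/\sqrt2 .$$

Since $\det\operatorname{Re}H\ge\det H$, (3.4) and (3.5) show that for every $R$

$$2E_RK(R,\hat R)\le D(\text{law of }Z\,\|\,f)+\log(2e\sqrt p).$$

In the next section we give up this explicit form in order to remove the dimension.

## 4. The estimator.

We now pass from Bayes risks to bounds that hold at every point of $C$.

**THEOREM 4.1.** *Assume* (A$_1$) *and* (A$_2$)*. Let $n\ge0$ and $k\ge2$, and let $\Pi(\cdot\mid Y^n)$ be any Markov kernel that assigns a distribution to $k$ further replicates. Then there is an estimator $\hat R$, based on $n+k$ replicates, such that*

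$$E_RK(R,\hat R)\le\frac1k\,E_R\,D\big(Q_R^k\,\|\,\Pi(\cdot\mid Y^n)\big)\qquad\text{for all }R\in C.\tag{4.1}$$

PROOF. Let $r(R)$ denote the right side of (4.1). By (3.2) and (iv), we have $G_{n+k}(\pi)\le\int r\,d\pi$ for every finite prior $\pi$. Now apply Lemma 4.1. □

The lemma is a form of the minimax theorem of decision theory [cf. Le Cam (1986), Chapter 2]. We include a proof because the loss is unbounded and $C$ is not compact.

**LEMMA 4.1.** *Let $r:C\to[0,\infty]$ satisfy $G_n(\pi)\le\int r\,d\pi$ for every finite prior $\pi$. Then some estimator based on $Y^n$ satisfies $E_RK(R,\hat R)\le r(R)$ for all $R\in C$.*

PROOF. We may assume that $r$ is finite somewhere. By separability, choose $R_1,R_2,\dots$ so that the points $(R_i,r(R_i))$ form a dense subset of $\{(R,r(R)):r(R)<\infty\}$.

Fix $s$. Let $V$ be the set of $v\in\mathbb R^s$ for which some estimator has risk at most $v_i$ at $R_i$ for every $i\le s$. Averaging the inverses of two estimators and using (ii), we see that $V$ is convex.

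Suppose $(r(R_1),\dots,r(R_s))$ were outside the closure of $V$. A hyperplane would then separate it strictly from $V$. The coefficients of the hyperplane can be taken nonnegative, because $V$ is closed under increasing coordinates. After normalization they form a prior $\pi$ with

$$\int r\,d\pi<\inf_{v\in V}\sum_i\pi_iv_i\le G_n(\pi).$$

For the last step, note that the posterior mean lies in the compact convex hull of $R_1,\dots,R_s$ and so has finite risk at each $R_i$. This contradicts the hypothesis. Hence there is an estimator $\hat R_s$ with risk at most $r(R_i)+1/s$ at $R_i$ for all $i\le s$.

Put $B_s=\hat R_s^{-1}-I$. By (2.2), each entry of $B_s$ is bounded in $L^1(Q_{R_1}^n)$. The theorem of Komlós (1967) states that an $L^1$-bounded sequence has a subsequence all of whose further subsequences converge almost surely in the Cesàro sense. By a diagonal argument, the Cesàro means of some subsequence of $B_s$ converge entrywise, almost surely, to a matrix $B$. By (A$_1$), this convergence holds under every $Q_R^n$.

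For fixed $i$, deleting the terms with $s<i$ does not change the Cesàro limit. Property (ii) and Fatou's lemma therefore give $E_{R_i}L_{R_i}(B)\le r(R_i)$. In particular $\hat R=(I+B)^{-1}$ belongs to $C$ almost surely, and it has the required risk at every $R_i$.

Finally, let $R$ be any point with $r(R)<\infty$. Choose a sequence of the $R_i$ with $R_i\to R$ and $r(R_i)\to r(R)$. By (i), the densities $dQ_{R_i}^n/dP^n$ converge to $dQ_R^n/dP^n$ in $L^1$, and so almost surely along a subsequence. Also $K(R_i,\hat R)\to K(R,\hat R)$. Fatou's lemma gives $E_RK(R,\hat R)\le r(R)$. □

Taking $k=2$ and $\Pi=\hat Q\otimes\hat Q$ in Theorem 4.1 gives the following.

**COROLLARY 4.1.** *Let $\hat Q$ be any estimator of the law of the process based on $n$ replicates; its values need not be Gaussian. There is an estimator $\hat R$ based on $n+2$ replicates such that*

$$E_RK(R,\hat R)\le E_R\,D(Q_R\|\hat Q)\qquad\text{for all }R\in C.$$

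In the next two results $w_1,w_2,\dots$ are positive weights with sum 1.

**COROLLARY 4.2.** *Let $S_1,S_2,\dots$ be a finite or countable list in $C$, and let $n\ge2$. There is an estimator based on $n$ replicates such that*

$$E_RK(R,\hat R)\le\inf_j\Big\{K(R,S_j)+\frac{\log(1/w_j)}n\Big\}\qquad\text{for all }R\in C.\tag{4.2}$$

*If the $S_j$ are instead estimators computed from a separate sample, an estimator using both samples satisfies* (4.2) *with $E_RK(R,S_j)$ in place of $K(R,S_j)$.*

PROOF. Apply Theorem 4.1 to $\Pi=\sum_jw_jQ_{S_j}^n$, and use (v). □

We can now return to Beder's sieves. For a finite orthonormal set $F\subset\mathscr H$, put

$$\mathscr S(F)=\Big\{R_P+\sum_{g\in F}a_g\,g\otimes g:\ a_g>-1\Big\},$$

and let $K(R,F)$ be the infimum of $K(R,S)$ over $S\in\mathscr S(F)$.

**COROLLARY 4.3.** *Let $F_1,F_2,\dots$ be finite orthonormal sets, of sizes $m_1,m_2,\dots$, and let $n\ge3$. There is an estimator based on $2n$ replicates such that for all $R\in C$*

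$$E_RK(R,\hat R)\le\inf_j\Big\{K(R,F_j)+\frac{m_j}{n-2}+\frac{\log(1/w_j)}n\Big\}.\tag{4.3}$$

*The list can be chosen so that this risk tends to zero at every $R\in C$ as $n\to\infty$.*

PROOF. Let $U_g$ be the random variable corresponding to $g$, and let $v_g$ be its variance under $Q_R$. For $S\in\mathscr S(F)$, the form of the density $dQ_S/dP$ gives

$$K(R,S)=K(R,R_P)+\frac12\sum_{g\in F}\Big\{\frac{v_g}{1+a_g}-v_g+\log(1+a_g)\Big\}.$$

This is least when $1+a_g=v_g$. Estimate $1+a_g$ from the first $n$ replicates by $\sum_iU_{gi}^2/(n-2)$, which is distributed as $v_g\chi_n^2/(n-2)$. Since $E[(n-2)/\chi_n^2]=1$, each $g$ adds to the minimum the expected amount

$$\frac12E\log\frac{\chi_n^2}{n-2}\le\frac12\log\frac n{n-2}\le\frac1{n-2}.$$

Combining these estimators by Corollary 4.2, with the other $n$ replicates, proves (4.3).

For the last assertion, list the sets obtained by Gram–Schmidt orthonormalization of finitely many finite rational combinations of the $g_k$. By the spectral theorem the union of the resulting sieves is dense in $C$. By (i), $\inf_jK(R,F_j)=0$ for every $R$. □

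REMARK 4.1. The $F_j$ may be initial segments of many different bases, in many different orders. The estimator matches the best of the corresponding risk bounds at the price $\log(1/w_j)/n$, and none of the bases need satisfy (C).

## 5. Rates of convergence.

Let $\Theta$ be any nonempty subset of $C$, and let

$$r_n=\inf_{\hat R}\ \sup_{R\in\Theta}E_RK(R,\hat R)$$

be its minimax risk for $n$ replicates. We call $r_0$ the *radius* of $\Theta$. Lemma 4.1, with $r$ constant on $\Theta$ and infinite elsewhere, shows that

$$r_n=\sup_\pi G_n(\pi),\tag{5.1}$$

where $\pi$ ranges over finite priors on $\Theta$.

Define the ball $\mathscr B(S,\varepsilon)=\{R\in C:K(R,S)\le\varepsilon\}$. We measure the size of $\Theta$ by its fractional covering number

$$N(\Theta,\varepsilon)=\sup_\pi\Big[\sup_{S\in C}\pi\big(\mathscr B(S,\varepsilon)\big)\Big]^{-1},$$

with the value 1 for the empty set. This is at most the number of balls needed to cover $\Theta$. It is at least the size of any finite subset of $\Theta$ no two of whose members lie in one ball.

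**LEMMA 5.1.** *For each finite set $\Theta_0\subset\Theta$ there is a finitely supported probability measure $\mu$ on $C$ such that*

$$\mu\{S:K(R,S)\le\varepsilon\}\ge1/N(\Theta,\varepsilon)\qquad\text{for all }R\in\Theta_0 .$$

PROOF. Consider the game in which one player picks $R\in\Theta_0$, and the other picks a ball and wins if it contains $R$. The balls have only finitely many traces on $\Theta_0$, so the game is finite. Its value is at least $1/N(\Theta,\varepsilon)$, and von Neumann's minimax theorem supplies $\mu$. □

**THEOREM 5.1.** *Let $\Theta\subset C$ and $\varepsilon>0$.*

(a) *If $n\ge2$, then $r_n\le\varepsilon+n^{-1}\log N(\Theta,\varepsilon)$.*

(b) *If $\varepsilon\ge2r_n$, then $\log N(\Theta,\varepsilon)\le2\sum_{k<n}r_k+\log4$.*

PROOF. Let $\pi$ be a finite prior on $\Theta$. By Lemma 5.1, (iv) and (v),

$$I(R;Y^n)\le n\varepsilon+\log N(\Theta,\varepsilon).$$

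Part (a) now follows from (3.2) and (5.1).

For (b), Markov's inequality shows that the posterior mean has loss at most $\varepsilon$ with probability at least $\frac12$. By the chain rule and (3.1), $I(R;Y^n)\le\sum_{k<n}r_k$. Apply (vi) and take the supremum over $\pi$. □

These arguments follow Yang and Barron (1999) and Haussler and Opper (1997). The new ingredient is (3.2), which makes both bounds refer to covariance estimators and to the same divergence.

**COROLLARY 5.1.** *Let $\Theta$ have finite radius, and let $\alpha>0$. Then $r_n\asymp n^{-1/(1+\alpha)}$ as $n\to\infty$ if and only if $\log N(\Theta,\varepsilon)\asymp\varepsilon^{-\alpha}$ as $\varepsilon\to0$.*

PROOF. Put $\gamma=1/(1+\alpha)$, so that $1-\gamma=\alpha\gamma$, and take $\varepsilon=cn^{-\gamma}$. Since $N$ is monotone in $\varepsilon$, these values suffice. Part (a) shows that $\log N=O(\varepsilon^{-\alpha})$ implies $r_n=O(n^{-\gamma})$. Part (b), with $c$ large, gives the converse.

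Suppose now that both upper bounds hold, so that $\sum_{k<n}r_k=O(n^{\alpha\gamma})$. If $\log N\ge c_1\varepsilon^{-\alpha}$, then for small $c$ and large $n$ the conclusion of (b) fails, and so $r_n>\frac12cn^{-\gamma}$. Conversely, if $r_n\ge2cn^{-\gamma}$, then (a) gives $\log N(\Theta,cn^{-\gamma})\ge cn^{\alpha\gamma}$. □

EXAMPLE 5.1. Let $\Theta$ consist of the $p\times p$ covariance matrices that have eigenvalues in $[1,\kappa]$ and lie in one of $M$ given linear spaces of dimension $m$. It has a $\delta$-net, in Hilbert–Schmidt norm, of size at most $M(1+2\kappa\sqrt p/\delta)^m$. If $R,S\in\Theta$ and $\|R-S\|\le\delta\le\frac12$, then $K(R,S)\le\delta^2$. Taking $\delta=1/(2\sqrt n)$ gives

$$r_n\le\frac{1+\log M+m\log(1+4\kappa\sqrt{np})}{n}\qquad\text{for every }n\ge2 .$$

For matrices with at most $s$ nonzero entries above the diagonal, we may take $m=p+s$ and $M=p^{2s}$. The condition number enters only through its logarithm, even when $n$ is far smaller than $p$.

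We next ask how many replicates are needed to reach a given risk. Let $\nu(\varepsilon)$ be the least $\nu\in[0,\infty]$ such that

$$N\big(\Theta\cap\mathscr B(S,t),\,\varepsilon\big)\le4e^{\nu t}\qquad\text{for all }S\in C,\ t\ge\varepsilon.\tag{5.2}$$

This is the exponential growth rate of balls in $\Theta$, a Kullback–Leibler version of the local entropy of Le Cam (1973).

**THEOREM 5.2.** *Let $\Theta\subset C$ and $\varepsilon>0$, and write $\nu=\nu(\varepsilon)$.*

(a) *If $n<\nu/2$, then $r_n\ge\varepsilon/2$.*

(b) *If $n\ge\max(2,\ 2\nu+6/\varepsilon)$, then for all integers $k,l\ge0$,*

$$r_{l+kn}\le3\varepsilon+2^{-k}r_l .$$

PROOF. (a) Since $2n<\nu$, there are a ball $\mathscr B(S,t)$, a number $N>4e^{2nt}$, and a finite prior on $\Theta\cap\mathscr B(S,t)$ that gives mass at most $1/N$ to every ball of radius $\varepsilon$. By (iv), $I(R;Y^n)\le nt$. By (vi), every estimator has loss greater than $\varepsilon$ with probability at least $\frac12$.

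(b) Let $\pi$ be a finite prior on $\Theta$, with mean $\bar R$. Let $J=J(R)$ be the least positive integer with $K(R,\bar R)\le J\varepsilon$. Then $EJ\le1+G_0/\varepsilon$.

For each $j$, apply Lemma 5.1 within $\Theta\cap\mathscr B(\bar R,j\varepsilon)$ to the support points with $J=j$. Call the resulting measure $\mu_j$; it is arbitrary if there are no such points. By (5.2), the measure $\mu=\sum_j2^{-j}\mu_j$ gives mass at least $2^{-J}e^{-\nu J\varepsilon}/4$ to $\{S:K(R,S)\le\varepsilon\}$. Since $\log8<3$, facts (iv) and (v) yield

$$I(R;Y^n)\le n\varepsilon+(\nu\varepsilon+3)\,EJ\le n\varepsilon+(\nu+3/\varepsilon)(\varepsilon+G_0)\le\frac n2\,(G_0+3\varepsilon).$$

By (3.2), $G_n\le\frac12(G_0+3\varepsilon)$. Every posterior is again a finite prior on $\Theta$, so

$$G_{l+n}\le\tfrac12(G_l+3\varepsilon)\qquad\text{for every }l.$$

Iterate this inequality and use (5.1). □

Thus at least $\nu/2$ replicates are needed to bring the risk below $\varepsilon/2$. If $\varepsilon<r_0<\infty$, then

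$$\max\big(2,\lceil2\nu+6/\varepsilon\rceil\big)\,\big\lceil\log_2(r_0/\varepsilon)\big\rceil\tag{5.3}$$

replicates suffice to bring it down to $4\varepsilon$. Example A.4 shows that the logarithm in (5.3) cannot be replaced by a function of smaller order.

## 6. Interpreting the loss.

Beder measures error in the second symmetric tensor power of $\mathscr H$, which in our notation gives the distance $\|R-S\|$. That distance depends on the choice of $P$ within its equivalence class, whereas $K$ does not. Small loss in our sense implies small error in his.

**THEOREM 6.1.** *If $R,S\in C$ and $K(R,S)\le1/12$, then $\|R-S\|^2\le16\,\|R\|_{\rm op}^2\,K(R,S)$.*

PROOF. Let $\mu_i$ be the eigenvalues of $R^{-1/2}SR^{-1/2}$. Then $2K(R,S)=\sum_ih(\mu_i)$, where $h(\mu)=\int_1^\mu(s-1)s^{-2}\,ds$. Since $h(2)>1/6$, every $\mu_i$ is at most 2, and so $h(\mu_i)\ge(\mu_i-1)^2/8$. Finally, $\|R-S\|^2\le\|R\|_{\rm op}^2\sum_i(\mu_i-1)^2$. □

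The consistent estimator of Corollary 4.3 therefore converges in probability in Beder's norm at every $R\in C$. Its squared error is bounded in probability by the order of the right side of (4.3).

REMARK 6.1. No such estimator exists if $\mathscr H$ is inseparable. Take an uncountable orthonormal set $\{g_\alpha\}$ and put $R_\alpha=R_P+g_\alpha\otimes g_\alpha$. The events $A_\alpha=\{\|\hat R-R_\alpha\|<\frac12\}$ are disjoint. Consistency would give a sample size $n$ at which $Q_{R_\alpha}^n(A_\alpha)\ge\frac12$ for infinitely many $\alpha$. The densities $dQ_{R_\alpha}^n/dP^n$ all have the same distribution under $P^n$, so $P^n(A_\alpha)$ would be bounded away from zero for these $\alpha$. This is impossible.

## 7. Conclusion.

Under (A$_1$) and (A$_2$), estimating the covariance is no harder than predicting the next trajectory, apart from two replicates. Risk bounds for prediction and data compression in Gaussian models therefore become bounds for covariance estimation, with their constants unchanged. This gives a precise form to Beder's remark about replicates: the bound (4.2) fails for one trajectory and holds for two.

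There are limitations. The estimators are shown to exist, but they are not maximum likelihood estimators and we have no efficient way to compute them. The bounds concern expected loss, so they give consistency in probability, whereas Beder obtains almost sure convergence under (C). Gaussianity is used in the integration by parts (3.5), and we make no claim for other true laws.

## APPENDIX

The following examples show in what sense the results are sharp.

EXAMPLE A.1. *Equality in Theorem 3.1.* Let the dimension be one. Given the variance $R$, the sufficient statistic $V=(Y_1^2+Y_2^2)/2$ is exponential with mean $R$. Its marginal density and survival function are $f(v)=E[R^{-1}e^{-v/R}]$ and $\bar F(v)=E[e^{-v/R}]$. The posterior mean is therefore $\bar F(V)/f(V)$. Since $\bar F(V)$ is uniform,

$$2G_2=-E\log f(V)-1-E\log R=I(R;V).$$

Conditioning on $Y^n$ gives $2G_{n+2}=I_n+I_{n+1}$ for every $n$. By additivity, equality also holds for a finite prior on a sieve $\mathscr S(F)$ under which the coefficients $a_g$ are independent.

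EXAMPLE A.2. *One replicate does not suffice.* In dimension one, let $R$ equal 1 or $\gamma>1$, each with probability $\frac12$. Then $I(R;Y_1)\le\log2$. The posterior odds on $\gamma$ are always at least $\gamma^{-1/2}$, so the posterior mean is at least $\sqrt\gamma/2$. Since $K(1,s)\ge\frac12(\log s-1)$, we have

$$G_1\ge\tfrac14\big(\log(\sqrt\gamma/2)-1\big)\to\infty\qquad\text{as }\gamma\to\infty .$$

Thus Theorem 4.1 fails for $k=1$, Corollary 4.1 fails with $n+1$ in place of $n+2$, and Corollary 4.2 fails for $n=1$. They fail even if the bounds are multiplied by a constant.

EXAMPLE A.3. *Maximum likelihood does not satisfy* (4.2). In dimension $M\ge3$, let $S_0=I$, and let $S_j$ be the identity with its $j$th diagonal entry replaced by $1/M$. Take two replicates under $S_0$. The log likelihood ratio of $S_j$ to $S_0$ is $\log M-(M-1)V_j$, where the $V_j$ are independent standard exponential variables.

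With probability $1-e^{-1}$ some $V_j$ is at most $1/M$. Maximum likelihood then selects some $S_j\ne S_0$ and incurs the loss $\frac12(M-1-\log M)$. Corollary 4.2 gives an estimator with risk at most $\frac12\log(M+1)$ at every candidate.

EXAMPLE A.4. *The logarithm in* (5.3) *is needed.* Let $v$ range over the exterior power $\Lambda^k\mathbb R^{2k}$, of dimension $m=\binom{2k}k$. Let $R_v$ be the covariance of

$$\big(x,\ k^{-1/2}\,x\wedge v+\xi\big),$$

where $x\in\mathbb R^{2k}$ and $\xi\in\Lambda^{k+1}\mathbb R^{2k}$ are independent standard normal vectors. Put $\Gamma=e^{10m}$, $\Theta=\{R_v:|v|\le\Gamma\}$ and $\varepsilon=m$.

The maps $c_iv=e_i\wedge v$ satisfy $\sum_ic_i^*c_i=kI$ and $\sum_ic_ic_i^*=(k+1)I$. Hence $K(R_v,R_{v'})=\frac12|v-v'|^2$. Also $\det R_v=1$. If $v$ has a bounded prior with covariance matrix $V$, then (2.3) and a Schur complement give

$$G_0=\frac12\log\det\Big(I+\frac1k\sum_ic_iVc_i^*\Big)\ge\frac{k}{2(k+1)}\log\det(I+V)\ge\frac14\log\det(I+V).\tag{A.1}$$

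The first inequality uses Jensen's trace inequality for the unital positive map $V\mapsto(k+1)^{-1}\sum_ic_iVc_i^*$.

First we bound $\nu(\varepsilon)$. A finite prior on $\Theta\cap\mathscr B(S,t)$ has $G_0\le t$, by (iii). By Markov's inequality, at least half its mass lies in the ellipsoid

$$(v-Ev)^{\mathsf T}(I+V)^{-1}(v-Ev)\le2m .$$

By comparison of volumes and (A.1), this ellipsoid is covered by at most $3^m\det(I+V)^{1/2}\le3^me^{2t}$ Euclidean balls of radius $\sqrt{2m}$. Each of these corresponds to a subset of a ball $\mathscr B(\cdot,\varepsilon)$. For $t\ge m$ the fractional covering number is thus at most $2e^{4t}$, and so $\nu(\varepsilon)\le4$.

Next, the center $I\oplus(1+\Gamma^2)I$ shows that $r_0\le\frac m2\log(1+\Gamma^2)\le11m^2$. Hence $\log_2(r_0/\varepsilon)\le2k+4$.

Finally, take $k$ replicates, and give $v$ the uniform prior on $|v|\le\Gamma$. Property (iii) remains valid for this bounded prior in finite dimensions. Let $w$ be the unit vector along $x_1\wedge\dots\wedge x_k$, which is independent of $v$. Since $x_i\wedge w=0$ for every $i$, the likelihood is constant along lines parallel to $w$. The posterior is therefore conditionally uniform on each such chord of the ball, and the chord through $v$ has half-length at least $|\langle v,w\rangle|$.

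The posterior variance of $\langle v,w\rangle$ is consequently at least one third of its posterior second moment. Applying (A.1) to the posterior, and then Jensen's inequality, gives

$$r_k\ge\tfrac14E\log\big(1+\langle v,w\rangle^2/3\big)\ge\tfrac14\log(\Gamma^2/m)-O(1).$$

Here we used the fact that $\langle v,w\rangle^2/\Gamma^2$ has the beta distribution with parameters $\frac12$ and $\frac{m+1}2$. For large $k$ the right side exceeds $4\varepsilon$. So more than $\frac12\log_2(r_0/\varepsilon)-2$ replicates are needed, although $\nu(\varepsilon)\le4$.
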